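# Track Memory and the Worst-Case Complexity of Multi-Scan Data Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-scan Markov chain Monte Carlo data association (MCMCDA) runs in polynomial time, but the original analysis of multi-scan MCMCDA gives only convergence in the limit. This paper asks how far the likelihood of a track may depart from first-order Markov form before polynomial time is lost. We measure the departure by a *memory* $\epsilon$, and the strength of the associations competing for one measurement by their total *odds* $\Lambda$. We assume that false alarms are at least as frequent as detected births. If $\epsilon\sqrt{1+\Lambda}\le 1/24$, we prove that lazy multi-scan MCMCDA, started with no tracks, mixes in time polynomial in $\Lambda$ and in the numbers of measurements and scans. The square root is sharp in the worst case. If odds up to $\Lambda_0$ and memory up to $\epsilon_0\le 1$ are allowed, and $\epsilon_0\sqrt{\Lambda_0}$ exceeds an absolute constant, then the chain can take exponential time on three scans, and association probabilities cannot be approximated in polynomial time unless NP = RP. The hard instances involve targets that move on a network and have one noisy Gaussian coordinate.

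## I. Introduction

A Bayesian tracker must average over all ways of dividing its measurements into tracks and false alarms. Oh, Russell, and Sastry [1] proposed to compute this average by sampling and gave two versions of their method, MCMCDA. For a single scan, the associations are matchings in a bipartite graph, and they obtained a polynomial mixing bound from the method of Jerrum and Sinclair [2]. For multiple scans, they designed a chain on partitions and proved that it is ergodic, without a rate.

Some restriction is needed for a rate, since multi-scan association contains multidimensional assignment [3]. The number of scans, however, is not what separates easy cases from hard ones.

- A track likelihood is *memoryless* if each measurement depends only on the previous one. The most probable association is then a minimum-cost flow for any number of scans [4].
- A track likelihood has *memory* otherwise. Any measurement noise creates memory, even for a random-walk target, because older measurements help to locate the target.

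The memoryless case is thus an idealization, and it is natural to ask how much memory can be tolerated. Later multi-scan samplers, such as [5], [6], improve on [1] in modeling and in practical performance, but we know of no published answer to this question.

The main contribution of this paper is an answer that is sharp up to a constant factor. The tolerable memory is of order $\Lambda^{-1/2}$, where $\Lambda$ bounds the total odds of the associations available to one measurement. Informally, changing one association sets off a sequence of about $\sqrt\Lambda$ reassignments. Each of these disturbs the adjoining parts of its track by about $\epsilon$, which may set off further sequences. The disturbance dies out when $\epsilon\sqrt\Lambda$ is small.

There are two technical results. The first is a polynomial mixing bound for the lazy version of the chain of [1] when $\epsilon\sqrt{1+\Lambda}\le1/24$. It holds for arbitrary data satisfying this inequality, with missed detections, false alarms, and an unknown number of targets, provided that false alarms are at least as frequent as detected births. The second shows that a large constant value of $\epsilon\sqrt\Lambda$ permits exponential mixing time and NP-hardness on three scans.

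The proofs build on work on the monomer-dimer model, to which the memoryless case reduces. The scale $\sqrt\Lambda$ comes from the two-step recursion of Bayati *et al.* [7], as used by Chen, Liu, and Vigoda [8]. We use it in a recursive coupling like that of [9]. The recent mixing bounds in [10], [11] concern matchings with product weights and do not cover the interactions that memory creates. We handle these interactions by localization [12] and a trickle-down argument in the spirit of [13], [14]. The device of removing a weak factor by occasionally revealing its variables appears in [15], [16]. Reductions from maximum cut through two-phase gadgets are standard [17]. What is new here is the stability of the matching model under track interactions of unbounded length, at a scale that our gadgets show to be optimal.

Section II defines odds and memory, and Section III recalls the facts about Markov chains that we need. Sections IV and V treat weak and strong memory. The longer proofs are in the Appendix.

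## II. Multiple-Target Tracking

### A. Problem Formulation

Let $Y$ be a set of $N$ measurements from $T$ scans. As in [1], $\lambda_{\rm b}$ and $\lambda_{\rm f}$ are the birth and false alarm rates, $p_{\rm d}$ is the detection probability, and $p_{\rm z}$ is the termination probability. Throughout the paper we assume that

$$\lambda_{\rm f}\ge\lambda_{\rm b}p_{\rm d}. \tag{1}$$

A *link* is a pair $(y,y')$ of measurements that may be consecutive on a track. In [1], this means that $y'$ comes $d$ scans after $y$, with $1\le d\le\bar d$, and lies within distance $d\bar v$ of it. Let $L$ be the set of links. A *path* is a sequence $y_0,\dots,y_j$, $j\ge0$, whose consecutive pairs are links. A *track* is a path with at least one link.

An association $\omega\in\Omega$ partitions $Y$ into tracks and a set $\tau_0$ of false alarms. We identify $\omega$ with its set of links. Thus $\Omega$ consists of the subsets of $L$ in which at most one link enters and at most one link leaves each measurement. The posterior of [1] is

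$$\pi(\omega)\propto\lambda_{\rm f}^{|\tau_0|}\prod_{\text{tracks }\tau}W(\tau),$$

where, for a path with scan times $t_0<\dots<t_j$,

$$W(y_0,\dots,y_j)=\lambda_{\rm b}\,p_{\rm d}^{\,j+1}(1-p_{\rm d})^{t_j-t_0-j}(1-p_{\rm z})^{t_j-t_0}\,p_{\rm z}^{\mathbb I(t_j<T)}\,p(y_1,\dots,y_j\mid y_0).$$

We use this formula for $j=0$ as well. We assume that $W$ is positive on all paths and can be evaluated in polynomial time. The *association probability* of a link $e$ is $\beta_e=\pi(e\in\omega)$.

### B. Odds and Memory

For a link $e=(y,y')$ and a measurement $y$, let

$$w_e=\frac{W(y,y')}{W(y)W(y')},\qquad w_y=\frac{\lambda_{\rm f}}{W(y)}-1.$$

By (1), $w_y\ge0$. The number $w_e$ compares continuing a track along $e$ with ending it and starting another. The *odds* of the instance are

$$\Lambda=\max_y\Big(w_y+\max\Big\{\sum_{e\text{ leaves }y}w_e,\ \sum_{e\text{ enters }y}w_e\Big\}\Big).$$

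For a path with $j\ge2$ links, let

$$\psi(y_0,\dots,y_j)=\log\frac{W(y_0,\dots,y_j)\,W(y_1,\dots,y_{j-1})}{W(y_0,\dots,y_{j-1})\,W(y_1,\dots,y_j)}.$$

For the weights above, $\psi$ measures how much the log predictive density of $y_j$ changes when $y_0$ is taken into account. Let $\epsilon_j$ be the maximum of $|\psi|$ over paths with $j$ links, or zero if there are none. The *memory* of the instance is

$$\epsilon=\sum_{j\ge2}j^2\epsilon_j.$$

By induction on its length, a track has weight $\prod W(y)\prod w_e\exp(\sum\psi)$, where the products and the sum run over its measurements, its links, and its subpaths with at least two links. Dividing by $\prod_{y\in Y}W(y)$ gives

$$\pi(\omega)=\frac1Z\prod_{e\in\omega}w_e\prod_{y\in\tau_0}(1+w_y)\,e^{\Psi(\omega)}, \tag{2}$$

where $\Psi(\omega)$ is the sum of $\psi$ over all paths in $\omega$ with at least two links.

### C. Random-Walk Targets

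In the *random-walk model*, a target has a site and a position. The site follows a Markov chain on a finite network and is observed exactly. Independently, the position performs a Gaussian random walk in $\mathbb R^{n_y}$ with step covariance $QI$, and is observed with Gaussian noise of covariance $RI$. Births are uniform over sites and have a flat prior on position. A link must pass the gate above and have positive site transition probability. A network with one site gives the usual freely diffusing target.

*Proposition 1:* In the random-walk model with $R/Q\le1/4$,

$$\epsilon\le204\,\big(n_y+\bar v^2/Q\big)\,R/Q.$$

## III. Markov Chain Monte Carlo

Let $P$ be a Markov chain that is reversible with respect to $\pi$. Its Dirichlet form and relaxation time are

$$\mathcal D(F)=\frac12\sum_{\omega,\omega'}\pi(\omega)P(\omega,\omega')\big(F(\omega)-F(\omega')\big)^2,\qquad t_{\rm rel}=\sup_F\frac{\mathrm{Var}_\pi F}{\mathcal D(F)}.$$

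The mixing time $\tau_\omega(\delta)$ is the number of steps after which the chain started at $\omega$ is within total variation distance $\delta$ of $\pi$. If $P$ has nonnegative eigenvalues, then [18]

$$\tau_\omega(\delta)\le\big\lceil t_{\rm rel}\big(\log\pi(\omega)^{-1}+\log\delta^{-1}\big)\big\rceil. \tag{3}$$

This applies to random-scan Gibbs samplers and to *lazy* chains, which stay put with probability at least $1/2$. We will compare Dirichlet forms with

$$\mathcal E(F)=\sum_\omega\pi(\omega)\sum_{e\in\omega}\big(F(\omega)-F(\omega-e)\big)^2.$$

## IV. Weak Memory

### A. Algorithms

We analyze two chains. The first is the Gibbs sampler on links.

**Algorithm 1** Link sampler (single step)

```
choose e in L uniformly at random
remove e from ω if it is present
if ω + e is in Ω then
    add e with probability π(ω + e) / (π(ω) + π(ω + e))
end if
```

The second is the lazy version of multi-scan MCMCDA [1, Algorithm 2], a Metropolis-Hastings chain for $\pi$. Call the following moves and their reverses *elementary*: the birth of a track with two measurements, the extension of a track by one final measurement, and the merger of two tracks.

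Let $q$ be a lower bound on the probability of proposing any given elementary move when it is applicable. Such a proposal in [1] involves at most one uniform choice among $T$ options and further uniform choices among at most $N^2$ options in all. Hence $q\ge c/(TN^2)$ when the tuning probabilities of the algorithm are bounded below, with $c>0$ depending only on that bound.

### B. Analysis

Let $\Gamma=2(1+\Lambda)$. The condition of weak memory is

$$\epsilon\sqrt{1+\Lambda}\le\frac1{24}. \tag{4}$$

*Theorem 1:* Under (1) and (4), $\mathrm{Var}_\pi F\le8\Gamma^3\,\mathcal E(F)$ for every $F:\Omega\to\mathbb R$.

A link of $\omega$ lies in at most $j$ paths of $\omega$ with $j$ links. Deleting it changes $\Psi$ by at most $\epsilon/2$ and can only enlarge $\tau_0$. So (2) and (4) give

$$\pi(\omega)\le2w_e\,\pi(\omega-e)\qquad(e\in\omega). \tag{5}$$

*Theorem 2:* Under (1) and (4), the link sampler has $t_{\rm rel}\le8\Gamma^4|L|$, and lazy multi-scan MCMCDA has $t_{\rm rel}\le416\,\Gamma^6/q$. For either chain,

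$$\tau_\emptyset(\delta)\le\big\lceil t_{\rm rel}(N\log\Gamma+\log\delta^{-1})\big\rceil.$$

*Corollary 1:* Under (1) and (4), $Z$ and every $\beta_e$ can be estimated to relative error $\delta$, with probability at least $1-\eta$, in time polynomial in $N$, $T$, $\Lambda$, $\delta^{-1}$, and $\log\eta^{-1}$.

*Proof:* Let $e=(y,y')$, and let $A$ be the event that no link leaves $y$ and none enters $y'$. Summing (5) over these links gives $\pi(A)\ge\Gamma^{-2}$. Define $r(\omega)=\pi(\omega+e)/\pi(\omega)$ on $A$ and $r=0$ elsewhere, so that $\beta_e=\mathbb E_\pi r$. On $A$ we have $w_e/(2(1+\Lambda)^2)\le r\le2w_e$. Thus $\max r\le\Gamma^4\beta_e$, and polynomially many independent runs of the link sampler suffice.

Deleting $e$ from $L$ multiplies $Z$ by $1-\beta_e\ge1/\Gamma$ and increases neither $\Lambda$ nor $\epsilon$. Deleting the links one at a time expresses $Z$ through $|L|$ such factors and the final value $\prod_y(1+w_y)$. ■

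*Remark 1:* By Proposition 1, condition (4) holds in the random-walk model whenever

$$\big(n_y+\bar v^2/Q\big)\,\frac RQ\,\sqrt{1+\Lambda}\le\frac1{5000}.$$

The number of scans and the number of targets do not appear in this condition.

*Remark 2:* The constants have not been optimized. Also, the constant-velocity targets simulated in [1] have strong memory, since velocity is not observed. Theorem 2 does not explain those experiments.

## V. Strong Memory

### A. A Family of Instances

Let $H=(V,E)$ be a graph with $n$ vertices and maximum degree three. Let $\ell\ge2$ be an integer and $0<\rho\le1$. We build an instance of the random-walk model with $T=3$, $n_y=Q=\bar v=\bar d=1$, and $R=\rho$.

For each $v\in V$ and $i\in\mathbb Z_{6\ell}$, put a measurement $a_{v,i}$ at position $(-1)^i$ in scan 1 and a measurement $b_{v,i}$ at position $0$ in scan 2. Include the links $(a_{v,i},b_{v,i})$ and $(a_{v,i+1},b_{v,i})$. Label the edges at $v$ by distinct $r\in\{0,1,2\}$, and call $b_{v,6k+2r}$, $0\le k<\ell$, the $k$-th *port* of $v$ for edge $r$.

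For each $g=\{u,v\}\in E$, let $p_{g,2k}$ and $p_{g,2k+1}$ be the $k$-th ports of $u$ and $v$ for $g$. For $i\in\mathbb Z_{2\ell}$, put a measurement $c_{g,i}$ at position $(-1)^i$ in scan 3. Include the links $(p_{g,i},c_{g,i})$ and $(p_{g,i},c_{g,i+1})$.

Every measurement has its own site. Each listed link has site transition probability $1/2$, and all remaining probability goes to a site with no measurements. Take $p_{\rm d}=p_{\rm z}=1/2$ and $\lambda_{\rm f}=\lambda_{\rm b}p_{\rm d}$. Then $w_y\le1$. Every link has $w_e=\varphi/(2\lambda_{\rm b})$, where $\varphi$ is the $\mathcal N(0,1+2\rho)$ density at $1$. Choose $\lambda_{\rm b}$ so that $w_e=\ell^2$. Then $\Lambda\le2\ell^2+1$.

On a two-link path with positions $z,0,z'$, the two increments have variance $1+2\rho$ and covariance $-\rho$. Substituting $z,z'\in\{\pm1\}$ in their density gives

$$\psi=c_0+\alpha zz',\qquad\alpha=\frac{\rho}{(1+\rho)(1+3\rho)}, \tag{6}$$

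where

$$c_0=\tfrac12\log(1+\alpha\rho)-\frac{\alpha\rho}{1+2\rho}.$$

Thus $|c_0|\le\alpha\rho$, $\rho/8\le\alpha\le1/7$, and $\epsilon=4\epsilon_2\le4\rho$.

Each vertex and each edge of $H$ is now represented by a ring of links with two complete assignments. The rings are short enough to be nearly rigid, and adjacent rings are coupled with total strength $\alpha\ell$.

### B. Analysis

*Theorem 3:* There is an absolute constant $c_1$ with the following property. Fix rationals $0<\rho\le1$ and $\Lambda_0$ with $\rho\sqrt{\Lambda_0}\ge c_1$. Consider three-scan instances of the random-walk model, with the network part of the input, that satisfy (1) and have $n_y=Q=\bar v=1$, $R=\rho$, $\Lambda\le\Lambda_0$, and $\epsilon\le4\rho$.

(a) Unless NP = RP, no randomized polynomial-time algorithm estimates $Z$ within a factor of two on these instances with probability at least $3/4$. The same holds for estimating a given $\beta_e$ within additive error $\Lambda_0^{-3/2}/40$.

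(b) There is an infinite family of these instances on which every chain with stationary distribution $\pi$ that changes at most eight links per step has

$$\max_\omega\tau_\omega(1/4)\ge\tfrac18\exp\big(N/(15\sqrt{\Lambda_0})\big).$$

*Remark 3:* A move of MCMCDA replaces at most two tracks by at most two tracks, and each track here has at most two links. So part (b) covers both chains of Section IV.

*Remark 4:* Given $\epsilon_0\le1$ with $\epsilon_0\sqrt{\Lambda_0}\ge4c_1$, take $\rho=\epsilon_0/4$. This shows that (4) is optimal up to a constant factor. Together with Remark 1, Theorem 3 also shows that the critical noise ratio $R/Q$ has order $\Lambda^{-1/2}$ as $\Lambda\to\infty$ for scalar random-walk targets on networks with gate $\bar v^2=Q$.

## VI. Conclusions

We have determined, up to a constant factor, how much track memory multi-scan data association can tolerate in the worst case under (1). Below a small multiple of $(1+\Lambda)^{-1/2}$, lazy MCMCDA mixes in polynomial time for any number of scans. Above a large multiple, for large $\Lambda$, three scans suffice for slow mixing and for NP-hardness.

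Two questions remain open. Our hard instances use a network of sites, and we have not proved hardness for free motion in the plane. Also, $\Lambda$ grows with the number of measurements in a gate. The degree-free estimates of [11] suggest that $\Lambda$ might be replaced in (4) by the largest single weight.

## VII. Appendix

### A. Proof of Theorem 1

Form a bipartite graph $G$ with vertices $y^+$ and $y^-$ for each $y\in Y$. A link $e=(y,y')$ becomes the edge $y^+y'^-$ of weight $w_e$. If $w_y>0$, add the edge $y^+y^-$ of weight $w_y$. The total weight at each vertex is at most $\Lambda$. We may assume $\Lambda>0$.

For a subgraph $G'$, let $\mu_{G'}$ be the monomer-dimer distribution, which gives a matching probability proportional to the product of its edge weights. Put

$$\mu_0=\mu_G,\qquad\mu(M)\propto\mu_0(M)\,e^{\Psi(M\cap L)}.$$

The edge $y^+y^-$ is available exactly when no link of $M$ touches $y$. So by (2), $M\cap L$ has law $\pi$ when $M\sim\mu$.

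A *pinning* is a nonempty event that requires some edges to be present and some to be absent. Conditioned on a pinning, $\mu_0$ consists of the forced edges together with $\mu_{G'}$ for a subgraph $G'$. Let $\mathcal W$ be the Wasserstein distance between distributions on matchings for the metric $|M\oplus M'|$.

*Lemma 1:* Let $B=\sqrt{1+\Lambda}$. For every subgraph $G'$ and vertex $v$ of $G'$,

$$d(G',v):=\mathcal W(\mu_{G'},\mu_{G'-v})\le B.$$

*Proof:* Let $m$ be the probability that $v$ is unmatched in $G'$. For a neighbor $u$ of $v$, let $m_u$ be the probability that $u$ is unmatched in $G'-v$. The edge $vu$ is present with probability $p_u=m\,w_{vu}m_u$, and $\sum_up_u=1-m$. In particular, $m\ge1/(1+\Lambda)$. Conditioning on the partner of $v$ gives

$$d(G',v)\le\sum_up_u\big(1+d(G'-v,u)\big).$$

We use induction on the number of vertices. The same inequality for $(G'-v,u)$ gives $d(G'-v,u)\le(1-m_u)(1+B)$. Hence

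$$d(G',v)\le1+(1+B)\Big(1-m-\sum_up_um_u\Big).$$

By the Cauchy-Schwarz inequality, $\sum_up_um_u=m\sum_uw_{vu}m_u^2\ge(1-m)^2/(m\Lambda)$. Finally,

$$m+\frac{(1-m)^2}{m\Lambda}=\frac{mB^2+m^{-1}-2}{\Lambda}\ge\frac{2B-2}{\Lambda}=\frac2{1+B},$$

so $d(G',v)\le B$. ■

We next write $\Psi$ as a sum of nonnegative local terms. For $a=(y,j)$ with $2\le j<T$, put $j_a=j$ and $\theta_a=2\epsilon_j$. Let $X_a(M)$ be the longest path in $M\cap L$ that starts at $y$ and has at most $j$ links. Set $h_a(x)=\epsilon_j+\psi(x)$ if $x$ has $j$ links, and $h_a(x)=\epsilon_j$ otherwise. Then $0\le h_a\le\theta_a$, and $h=\sum_ah_a(X_a)$ differs from $\Psi$ by a constant. The intersection of a pinning with an event $\{X_a=x\}$ is empty or a pinning.

Call a distribution $\nu$ *$\kappa$-independent* if, for all $F$,

$$\sum_a\theta_a\mathrm{Var}_\nu\big(\mathbb E_\nu[F\mid X_a]\big)\le\kappa\,\mathrm{Var}_\nu F. \tag{7}$$

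Write $\Pi_aF=\mathbb E_\nu[F\mid X_a]-\mathbb E_\nu F$. Give families $(f_a)$, where $f_a$ is a function of $X_a$, the squared norm $\sum_a\theta_a\mathbb E_\nu f_a^2$. The maps $F\mapsto(\Pi_aF)$ and $(f_a)\mapsto\sum_a\theta_a(f_a-\mathbb E_\nu f_a)$ are adjoint. So (7) is equivalent to

$$\mathrm{Var}_\nu\Big(\sum_a\theta_af_a\Big)\le\kappa\,\mathbb E_\nu\sum_a\theta_af_a^2\qquad\text{for all }(f_a). \tag{8}$$

*Lemma 2:* For every pinning $A$, the distribution $\nu=\mu_0(\cdot\mid A)$ is $12\epsilon B$-independent.

*Proof:* First condition $\nu$ on the successor of one measurement $y$, allowing the value "none." If a forced edge covers $y^+$, nothing changes. Otherwise the conditional law is a mixture of laws in which $y^+$ is unmatched or has a specified partner. Each of these arises from $\nu$ by deleting at most two vertices and adding at most one edge. By Lemma 1, the conditional law is within distance $1+2B\le3B$ of $\nu$.

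The event $\{X_a=x\}$ is reached by at most $j_a$ such conditionings, each of which produces a pinning. Hence there is a coupling of $M\sim\nu$ and $M'\sim\nu(\cdot\mid X_a=x)$ with

$$\mathbb E|M\oplus M'|\le3j_aB. \tag{9}$$

If $X_{(y,j)}(M)\ne X_{(y,j)}(M')$, then one of the first $j$ measurements of $X_{(y,j)}(M)$ has different successors in $M$ and $M'$. At most $|M\oplus M'|$ measurements have different successors. Predecessors are unique, so each of them is among the first $j$ measurements for at most $j$ values of $y$. Therefore

$$\#\{y:X_{(y,j)}(M)\ne X_{(y,j)}(M')\}\le j\,|M\oplus M'|. \tag{10}$$

The best constant in (7) is the largest eigenvalue $\kappa$ of $\sum_a\theta_a\Pi_a$. Suppose $\kappa>0$. Let $F$ be a corresponding eigenfunction and put $f_a=\Pi_aF$, so that $\kappa F=\sum_b\theta_bf_b$. Choose $a$ and a value $x$ of positive probability that maximize $s=|f_a(x)|/j_a$. Then $s>0$ and $|f_b|\le sj_b$ for all $b$. Applying $\Pi_a$ and using (10) and (9),

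$$\kappa sj_a=\Big|\sum_b\theta_b\,\mathbb E\big[f_b(M')-f_b(M)\big]\Big|\le\sum_j2\epsilon_j\cdot2sj\cdot j\;\mathbb E|M\oplus M'|\le12\epsilon B\,sj_a.\quad■$$

The next lemma restores the memory. Its point is that (8) is itself an inequality of the kind that the lemma transfers.

*Lemma 3:* Let $0<\kappa<1$, and suppose that $\mu_0(\cdot\mid A)$ is $\kappa$-independent for every pinning $A$. Let $F$ and $\Phi\ge0$ be functions such that $\mathrm{Var}\,F\le\mathbb E\Phi$ under every $\mu_0(\cdot\mid A)$. Then

$$\mathrm{Var}_\mu F\le(1-\kappa)^{-1}\mathbb E_\mu\Phi.$$

*Proof:* Fix an integer $r\ge1$. For $0\le k\le r$, let $\mu_k\propto\mu_0(1+h/r)^k$. Put $\kappa_0=\kappa$ and $\kappa_{k+1}=\kappa_k(1+\kappa_k/r)$. We show by induction that every pair $(F,\Phi)$ satisfying the hypothesis also satisfies

$$\mathrm{Var}\,F\le(\kappa_k/\kappa)\,\mathbb E\Phi\qquad\text{under every }\mu_k(\cdot\mid A). \tag{11}$$

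Assume (11) for $k$. Applying it to the pairs $\big(\sum_a\theta_af_a,\ \kappa\sum_a\theta_af_a^2\big)$ shows that every $\mu_k(\cdot\mid A)$ is $\kappa_k$-independent.

Fix $A$, and write $\nu=\mu_k(\cdot\mid A)$ and $z=1+\mathbb E_\nu h/r$. Then $\mu_{k+1}(\cdot\mid A)$ is a mixture with the following random index $I$.

- With probability $1/z$, $I=0$ and the component is $\nu$.
- With probability $h_a(x)\nu(X_a=x)/(rz)$, $I=(a,x)$ and the component is $\nu(\cdot\mid X_a=x)$.

Bound the variance of $\mathbb E[F\mid I]$ by its mean squared distance from $\mathbb E_\nu F$. Since $h_a\le\theta_a$,

$$\mathrm{Var}\big(\mathbb E[F\mid I]\big)\le\frac1{rz}\sum_a\theta_a\mathrm{Var}_\nu\big(\mathbb E_\nu[F\mid X_a]\big)\le\frac{\kappa_k}{r}\cdot\frac{\mathrm{Var}_\nu F}{z}\le\frac{\kappa_k}r\,\mathbb E\,\mathrm{Var}(F\mid I).$$

Thus $\mathrm{Var}\,F\le(1+\kappa_k/r)\,\mathbb E\,\mathrm{Var}(F\mid I)$ under the mixture. Each component is $\mu_k$ conditioned on a pinning, so (11) applies to it. Averaging over $I$ proves (11) for $k+1$.

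Since $1/\kappa_{k+1}\ge1/\kappa_k-1/r$, we have $\kappa_r/\kappa\le1/(1-\kappa)$. Take $A$ to be the whole space and let $r\to\infty$, so that $\mu_r\to\mu$. ■

The last lemma treats the memoryless case. It uses the canonical paths of [2] together with their expected length, an idea related to [10].

*Lemma 4:* For every pinning $A$ and every $F$, the distribution $\nu=\mu_0(\cdot\mid A)$ satisfies

$$\mathrm{Var}_\nu F\le4\Gamma^3\,\mathbb E_\nu\sum_{e\in M}\big(F(M)-F(M-e)\big)^2.$$

*Proof:* Forced edges only add nonnegative terms on the right, so assume $\nu=\mu_{G'}$. Let $M,M'\sim\nu$ be independent. The components $\gamma$ of $M\oplus M'$ are alternating paths and cycles.

Condition on $M\cap M'$ and $M\oplus M'$. On each component, $M$ is then one of the two alternating halves, uniformly and independently. Also, $F(M)$ and $F(M')$ have the same conditional law, so the conditional mean of $(F(M)-F(M'))^2$ is at most four times the conditional variance of $F(M)$. The Efron-Stein inequality now gives

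$$\mathrm{Var}_\nu F=\tfrac12\mathbb E\big(F(M)-F(M')\big)^2\le\tfrac12\mathbb E\sum_\gamma\big(F(M)-F(M\oplus\gamma)\big)^2. \tag{12}$$

List the edges $e_1,\dots,e_k$ along $\gamma$, with $e_1\in M$ if $\gamma$ is a cycle. If $e_i\in M'$ and $i<k$, call $e_i$ and $e_{i+1}$ *mates*. Pass from $M$ to $M\oplus\gamma$ by toggling the edges in order, except that mates are toggled in reverse order. Every intermediate set is a matching. When $e$ is toggled, let $S\ni e$ be the larger of the two matchings involved. By Cauchy-Schwarz, the summand in (12) is at most $|\gamma|\sum(F(S)-F(S-e))^2$, where the sum runs over the $|\gamma|$ steps.

Fix $(S,e)$, and consider a triple $(M,M',\gamma)$ that uses this step. Let $f$ be the mate of $e$, if there is one. If $f$ exists and $\gamma$ is a cycle, let $g=e_k$. Define $S'$ to equal $M'$ off $\gamma$ and $\gamma\setminus(S\cup\{f,g\})$ on $\gamma$, omitting undefined edges.

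The set $S'$ is a matching. If $f$ does not exist, it is $M'$ or $M'\oplus\gamma$. Otherwise its edges on $\gamma$ are the edges of $M$ before the two mates and the edges of $M'$ after them, except $g$. Giving weight one to an undefined edge, we have

$$\nu(M)\nu(M')=\nu(S)\nu(S')\,w_fw_g.$$

If $f$ does not exist, $\gamma$ is the component of $S\oplus S'$ containing $e$. Otherwise $\gamma$ consists of $f$, the possibly trivial components of $S\oplus S'$ at the two ends of $f$, and, for a cycle, the edge joining their far ends. So the triple is determined by $S'$, $f$, and two bits: whether $\gamma$ is a cycle and whether $e\in M$.

For fixed $S$ and $S'\sim\nu$, explore the component of a given vertex in both directions, revealing partners in $S'$ as needed. Each new vertex is unmatched in $S'$ with conditional probability at least $1/(1+\Lambda)$. The component therefore has at most $2\Lambda$ edges of $S'$ on average, and at most $4\Lambda+1$ edges in all. For each $f$, the resulting upper bound on $|\gamma|$ has mean at most $2+2(4\Lambda+1)\le4\Gamma$.

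Finally, $w_g\le\Gamma/2$. Since $f$ is absent or adjacent to $e$, $\sum_fw_f\le\Gamma$. The sum of $\nu(M)\nu(M')|\gamma|$ over the triples using $(S,e)$ is thus at most

$$4\cdot\frac\Gamma2\cdot\Gamma\cdot4\Gamma\cdot\nu(S)=8\Gamma^3\nu(S).$$

Substituting in (12) proves the lemma. ■

We can now prove Theorem 1. By (4) and Lemma 2, Lemma 3 applies with $\kappa=1/2$. Regard $F:\Omega\to\mathbb R$ as a function of $M\cap L$, and take

$$\Phi(M)=4\Gamma^3\sum_{e\in M}\big(F(M)-F(M-e)\big)^2.$$

Lemma 4 supplies the hypothesis on $(F,\Phi)$. Edges outside $L$ contribute nothing to $\Phi$, so $\mathrm{Var}_\pi F\le2\,\mathbb E_\mu\Phi=8\Gamma^3\mathcal E(F)$. ■

### B. Proof of Theorem 2

By (5), the link sampler moves from $\omega$ to $\omega-e$ with probability at least $1/(\Gamma|L|)$. Hence $\mathcal D\ge\mathcal E/(\Gamma|L|)$, and Theorem 1 gives the first bound.

For MCMCDA, deleting a link is an elementary move unless it is the first link of a track with at least two links. Indeed, deleting the only link of a track is a death, deleting the last of several is a reduction, and deleting an interior link is a split. Let $\mathcal E_{\rm el}$ be the part of $\mathcal E$ that comes from elementary deletions. For each of them, (5) gives

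$$\pi(\omega)P(\omega,\omega-e)\ge\frac q2\min\{\pi(\omega),\pi(\omega-e)\}\ge\frac{q\,\pi(\omega)}{2\Gamma}.$$

So $\mathcal D\ge q\,\mathcal E_{\rm el}/(2\Gamma)$.

Now let a track of $\omega$ begin with links $e_1,e_2,e_3$, where $e_3$ may be absent. To delete $e_1$, we delete $e_3,e_2,e_1$ and then insert $e_2,e_3$, skipping $e_3$ if it is absent. This takes at most five elementary moves.

Fix one of the five positions in this sequence and an elementary pair $(\omega',\omega'-e')$. If the pair occurs in that position, then $\omega$ is recovered from $\omega'$ by adding at most two links in turn, each with one end already known. The link $e_1$ is then the first link of the track containing $e'$. By (5), the total posterior probability of these $\omega$ is at most $(1+2\Lambda)^2\pi(\omega')\le\Gamma^2\pi(\omega')$. Cauchy-Schwarz gives

$$\mathcal E\le(1+25\Gamma^2)\,\mathcal E_{\rm el}\le26\Gamma^2\,\mathcal E_{\rm el}.$$

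Hence $t_{\rm rel}\le8\Gamma^3\cdot26\Gamma^2\cdot2\Gamma/q=416\,\Gamma^6/q$.

Finally, (5) gives $\pi(\emptyset)^{-1}\le\sum_\omega\prod_{e\in\omega}2w_e\le\Gamma^N$, and (3) completes the proof. ■

### C. Proof of Proposition 1

Rescale so that $Q=1$, and let $\rho=R$. All factors of $W$ cancel in $\psi$ except the density of the observed position increments $u_1,\dots,u_j$. Let $d_i\ge1$ be the time gaps, so that $\|u_i\|\le\bar vd_i$. Each coordinate of the increments is centered Gaussian with covariance $\Sigma=\Delta-\rho J$, where $\Delta=\mathrm{diag}(d_i+2\rho)$ and $J$ is the adjacency matrix of the path on $\{1,\dots,j\}$. We have

$$-\log\det\Sigma=-\log\det\Delta+\sum_{k\ge1}\frac{\mathrm{tr}\,(\rho\Delta^{-1}J)^k}{k},\qquad\Sigma^{-1}=\sum_{k\ge0}(\rho\Delta^{-1}J)^k\Delta^{-1}.$$

These series express the log density as a sum over nearest-neighbor walks on $\{1,\dots,j\}$. The term of a walk is the same in every subinterval that contains it. A walk with $k\ge1$ steps contributes at most $\frac12(n_y+\bar v^2)\rho^k$ in absolute value, because its first and last factors of $\Delta^{-1}$ absorb the time gaps.

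The quantity $\psi$ adds the log densities for the intervals $[1,j]$ and $[2,j-1]$ and subtracts those for $[1,j-1]$ and $[2,j]$. Only walks that visit both $1$ and $j$ survive. These have $k\ge j-1$ steps, and there are at most $j2^k$ walks with $k$ steps. For $\rho\le1/4$ this gives $\epsilon_j\le(n_y+\bar v^2)\,j\,(2\rho)^{j-1}$. Therefore

$$\epsilon\le2\rho\,(n_y+\bar v^2)\sum_{j\ge2}j^32^{2-j}=204\,\rho\,(n_y+\bar v^2).\quad■$$

### D. Proof of Theorem 3

Use the instances of Section V-A with $\ell=\lfloor\sqrt{(\Lambda_0-1)/2}\rfloor$. If $c_1$ is large, then $\ell\ge\sqrt{\Lambda_0}/2\ge c_1/2$ and $\alpha\ell\ge c_1/16$.

In the bipartite graph $G$, the links form disjoint even cycles, one for each vertex and each edge of $H$. There are at most $5n/2$ cycles, with $|L|\le18\ell n$ vertices in all. A *defect* of $\omega$ is a cycle vertex that no link of $\omega$ covers. Let $D$ be the number of defects. *Slice* $k$ consists of the indices $6k,\dots,6k+5$ on each vertex cycle and the indices $2k,2k+1$ on each edge cycle.

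If $b_{v,i}$ has a predecessor, let $\sigma(b_{v,i})$ be $+1$ when the predecessor is $a_{v,i}$ and $-1$ otherwise. If $p_{g,i}$ has a successor, let $\sigma'(p_{g,i})$ be $+1$ when the successor is $c_{g,i}$ and $-1$ otherwise. The links alternate along any stretch of a cycle without defects, so these signs are constant on such a stretch. By (6), a port with both links contributes

$$c_0+\alpha(-1)^i\sigma(p_{g,i})\,\sigma'(p_{g,i})$$

to $\Psi$. There are no other contributions.

Let $\sigma^k_v=\sigma(b_{v,6k})$, or $+1$ if this is undefined. Let $\mathrm{cut}(\sigma^k)$ be the number of edges of $H$ whose ends receive different signs, and let $\mathrm{cut}^*$ be the size of a maximum cut.

Consider $g=\{u,v\}$ and a slice $k$. If the cycles of $u$, $v$, and $g$ have no defect in that slice, the two ports contribute $2c_0\pm\alpha(\sigma_u^k-\sigma_v^k)$. In every case they contribute at most $2c_0+2\alpha$, since $c_0+\alpha\ge0$. Each defect affects at most three pairs $(g,k)$. Hence

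$$\Psi(\omega)\le2c_0\ell|E|+2\alpha\sum_k\mathrm{cut}(\sigma^k)+6\alpha D.$$

Put $Z^*=\ell^{|L|}\exp(2c_0\ell|E|+2\alpha\ell\,\mathrm{cut}^*)$. Each maximum cut yields an association without defects whose weight in (2) is $Z^*$: give the vertex cycles the signs of the cut, and choose the better sign on each edge cycle.

For a general $\omega$, the product of the link weights is $\ell^{|L|-D}$. There are at most $D$ false alarms, each contributing a factor of at most two. Since $2e^{6\alpha}\le5$,

$$\frac{Z\pi(\omega)}{Z^*}\le\Big(\frac5\ell\Big)^D\exp\Big(-2\alpha\sum_k\big(\mathrm{cut}^*-\mathrm{cut}(\sigma^k)\big)\Big). \tag{13}$$

At most two matchings of a cycle have the same set of defects. So for any nonnegative numbers $x_u$ on the cycle vertices,

$$\sum_\omega\ \prod_{\text{defects }u}x_u\le2^{5n/2}\exp\Big(\sum_ux_u\Big). \tag{14}$$

Taking $x_u=5/\ell$ gives

$$Z^*\le Z\le e^{92n}Z^*. \tag{15}$$

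*Part (a).* There is an absolute constant $\eta_0>0$ such that it is NP-hard to estimate the maximum cut of an $n$-vertex graph of maximum degree three within additive error $\eta_0n$ [19]. By (15), an estimate of $\log Z$ within $n$ determines $\mathrm{cut}^*$ within $93n/(2\alpha\ell)\le744n/c_1$. For $c_1>744/\eta_0$, a randomized polynomial-time algorithm for this estimate would put NP in BPP, and hence give NP = RP.

Suppose instead that each $\beta_e$ can be estimated within $\Lambda_0^{-3/2}/40\le1/(108\ell^3)$. Delete the links one at a time by redirecting their site transition probabilities to the empty site. This preserves all other weights and stays within the stated class. Each deletion multiplies $Z$ by $1-\beta_e$. With $T=3$, a link lies in at most one two-link path of $\omega$, so

$$1-\beta_e\ge\frac1{1+\ell^2e^{2\alpha}}\ge\frac1{3\ell^2}.$$

We can therefore estimate each $\log(1-\beta_e)$ within $1/(18\ell)$, using medians of repeated runs to make all the estimates correct with high probability. There are at most $18\ell n$ links, so this estimates $\log Z$ within $n$.

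*Part (b).* Take $H$ from an infinite family of cubic bipartite expanders [20]. For an absolute constant $c_2>0$, at least $c_2\min\{|U|,n-|U|\}$ edges leave each $U\subset V$. Assume $n\ge64$. Let $\chi\in\{\pm1\}^V$ describe the bipartition, and put $U_k=\{v:\sigma_v^k=\chi_v\}$. Then $\mathrm{cut}^*-\mathrm{cut}(\sigma^k)$ is the number of edges leaving $U_k$. Define

$$\mathcal B=\big\{\omega:\big||U_0|-n/2\big|\le8\big\}.$$

Let $\ell'=\lfloor c_3\ell\rfloor$, where $c_3\in(0,1)$ is an absolute constant chosen below. Split $\mathcal B$ according to the number of defects in slices $0,\dots,\ell'-1$.

(i) There are fewer than $n/8$ such defects. Then $\sigma^k$ differs from $\sigma^0$ at fewer than $n/8$ vertices for every $k<\ell'$, so $n/4\le|U_k|\le3n/4$. By (13) and (14), these associations have total weight at most $Z^*\exp(92n-\alpha\ell'c_2n/2)$.

(ii) There are at least $n/8$ such defects. Apply (14) with $x_u=5/\ell'$ on these slices, which contain at most $18\ell'n$ vertices, and with $x_u=5/\ell$ elsewhere. By (13), the total weight is at most $Z^*(\ell'/\ell)^{n/8}e^{182n}$.

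Choose $c_3$ small and then $c_1$ large, so that $\ell'\ge1$ and both bounds are at most $Z^*e^{-n}$.

The complement of $\mathcal B$ has two sides, according to the sign of $|U_0|-n/2$. Each side contains an association of weight $Z^*$, arising from $\chi$ or from $-\chi$. Start the chain at such an association $\omega^*$ on a side whose posterior probability is at most $1/2$.

One step changes $|U_0|$ by at most eight, so the chain must enter $\mathcal B$ in order to leave that side. By stationarity,

$$P^s(\omega^*,\mathcal B)\le\frac{\pi(\mathcal B)}{\pi(\omega^*)}\le2e^{-n}$$

for every $s$. After $s$ steps, the distance from $\pi$ is therefore at least $1/2-2se^{-n}$. Thus $\tau_{\omega^*}(1/4)\ge e^n/8$. Since $N\le15\ell n\le15n\sqrt{\Lambda_0}$, the claim follows. ■
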